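# From concentration to acceleration: the gradient complexity of linear models in normed spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning bounds for gradient methods add an optimization error to a statistical error. The linear structure of the model is normally used only for the second term, through its Rademacher complexity. We prove that the same quantity controls the first term. Consider a smooth convex loss and a linear model over the unit ball of a normed space, with Rademacher complexity $\mathcal R_T$ on $T$ points. Then $T$ gradient evaluations suffice to reach error $(\mathcal R_T/T)^2$, up to logarithms and the squared UMD constant of the space. The method does not know the data distribution and does not accumulate gradient errors. In every $\ell_p$ and Schatten geometry, this improves the optimal rate for general smooth convex functions by a factor $T$, and we prove lower bounds that match up to logarithms. In particular, the rate is $T^{-3}$ under $\ell_1$, Euclidean and nuclear norm constraints, and $T^{-2}$ under $\ell_\infty$ and spectral norm constraints.

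## 1 Introduction

How many gradients does it take to learn a linear model? Stankewitz, Mücke and Rosasco [SMR21] study gradient descent with smooth convex losses in a Hilbert space. They regard the empirical gradient as an inexact population gradient and control the error by gradient concentration [FSS18]. About $\sqrt n$ iterations then give the optimal excess risk $n^{-1/2}$ from $n$ samples. They name accelerated methods and other forms of inductive bias as directions for further work.

In their analysis, as in most others, linearity of the model serves a statistical purpose only. The optimization argument treats the risk as an arbitrary smooth convex function. For such functions the best possible error after $T$ gradients is known up to logarithms. It is $T^{-2}$ on $\ell_p$ balls with $p\le 2$, and $T^{-1-2/p}$ for $p\ge2$ [NY83, NN85, GN15]. This suggests that $n^{1/4}$ gradients are needed in the Euclidean case, and that no acceleration is possible under box constraints.

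We show that both conclusions are false for linear models. Up to logarithms and a martingale constant of the norm, there is a gradient method with

$$
\text{excess risk}\ \lesssim\ \frac{\mathcal R_T^2}{T^2}+\mathcal R_n .
$$

Thus one complexity measure governs both errors, evaluated once at the number of gradients and once at the number of samples. The loss needs neither strong convexity nor a Lipschitz second derivative. For the Euclidean, $\ell_1$ and nuclear norms, about $n^{1/6}$ gradients suffice.

The proof uses concentration of measure inside the optimization analysis. A line search either decreases the risk or produces a cutting plane. We bound the number of cuts by the value of an online game. By minimax duality, this value is controlled by a uniform deviation inequality for a random sequence of gradient increments.

Our results concern the number of gradient evaluations. The query points come from a minimax strategy, for which we do not give an efficient implementation. Unlike [SMR21], we impose the norm constraint explicitly.

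Section 2 introduces the setting. Section 3 states the results and compares them with earlier work. Section 4 presents the method and the main steps of the analysis. All proofs are in the appendices.

## 2 Learning with gradient methods in normed spaces

Let $(\mathcal B,\|\cdot\|)$ be a nonzero real, separable, reflexive Banach space, for example a Hilbert space or $\mathbb R^d$ with any norm. We write $\|\cdot\|_*$ for the dual norm, and $K$ and $K^\circ$ for the closed unit balls of $\mathcal B$ and $\mathcal B^*$. A different radius can be absorbed into the norm. The letters $c,C$ denote positive universal constants.

Let $(X,Y)$ have an unknown distribution $P$ on $\mathcal B^*\times\mathbb R$.

**(A1) (Bound):** $X$ takes values in a set $\mathcal X$ with $\kappa:=\sup_{x\in\mathcal X}\|x\|_*\in(0,\infty)$.

Fix a measurable loss $\ell\ge0$ with $\mathbb E\,\ell(Y,0)<\infty$. Given $n$ independent observations, the population and empirical risks are

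$$
\mathcal L(w)=\mathbb E\,\ell(Y,\langle X,w\rangle),\qquad 
\widehat{\mathcal L}(w)=\frac1n\sum_{j=1}^n\ell(Y_j,\langle X_j,w\rangle).
$$

**Definition 2.1 (Gradient method).** An *$\eta$-inexact oracle* for a differentiable function $F$ is a map $G:K\to\mathcal B^*$ with $\|G(w)-\nabla F(w)\|_*\le\eta$ on $K$. A *gradient method with budget $T$* evaluates $G$ at no more than $T$ points and returns a point $\widehat w\in K$. The queries and the output are deterministic functions of the earlier answers.

**Definition 2.2 (Complexity parameters).** Let $\varepsilon_1,\varepsilon_2,\dots$ be independent random signs. The Rademacher complexity of the model is

$$
\mathcal R_n:=\sup_{x_1,\dots,x_n\in\mathcal X}\ \mathbb E\sup_{w\in K}\frac1n\sum_{j=1}^n\varepsilon_j\langle x_j,w\rangle .
$$

The martingale constant of the norm is

$$
\beta_n:=\sup\ \mathbb E\Big\|\sum_{j=1}^n\varepsilon_j(m_j-m_{j-1})\Big\|.
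$$

The supremum is over $K$-valued martingales $(m_j)_{j=0}^n$ driven by $n$ fair coin flips independent of $\varepsilon$.

The sequence $\beta_n$ is nondecreasing and $\beta_1\ge1$. It is bounded by a multiple of the UMD (unconditional martingale differences) constant of $\mathcal B$ whenever that constant is finite.

## 3 Main results and discussion

We use the following assumptions on $a\mapsto\ell(y,a)$, for every $y$.

**(A2) (Conv):** It is convex.

**(A3) (Smooth):** It is differentiable, with an $M$-Lipschitz derivative.

**(A4) (Lip):** It is $L$-Lipschitz.

Assumption (Lip) is needed only for the statistical term.

**Example 3.1 (Standard geometries).** Let $q$ be the conjugate exponent of $p$, let $\bar p=\max\{p,2\}$, and let $S_p$ denote the Schatten class.

(a) In a Hilbert space, $\beta_n=1$ and $\mathcal R_n\le\kappa/\sqrt n$.

(b) In $\ell_p$ and $S_p$ with $1<p<\infty$, we have $\beta_n\le C\max\{p,q\}$ [Bur84, Ran02] and $\mathcal R_n\le C\sqrt q\,\kappa\, n^{-1/\bar p}$ [LT91, TJ74].

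(c) For $p\in\{1,\infty\}$, consider vectors of length $d\ge2$ or $d\times d$ matrices. Comparison with a nearby exponent in (b) gives $\beta_n\le C\log d$. Moreover, $\mathcal R_n\le C\kappa\sqrt{\log(d)/n}$ for $p=1$, and $\mathcal R_n\le\kappa$ for $p=\infty$.

### 3.1 Formulation of main results

The optimization result holds for a class larger than that of risks. Let $A$ be a bounded linear map from $\mathcal B$ to a Hilbert space $\mathcal H$. Call $F$ *$A$-smooth* if $F=f\circ A$ for a convex function $f:\mathcal H\to\mathbb R$ with $1$-Lipschitz gradient. Define the *width*

$$
\omega_n(A):=\sup\big\{\mathbb E\|A^*U\varepsilon\|_*\ :\ U:\mathbb R^n\to\mathcal H\text{ linear},\ \|U\|\le1\big\},
$$

where $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$. The width is nondecreasing in $n$, and $\omega_1(A)=\|A\|$.

Under (Bound), (Conv) and (Smooth), the risk $\mathcal L$ is $A$-smooth with

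$$
\mathcal H=L^2(P),\qquad Aw=\sqrt M\langle X,w\rangle,\qquad f(\phi)=\mathbb E\,\ell(Y,\phi/\sqrt M).\tag{3.1}
$$

**Proposition 3.2 (Acceleration with an unknown operator).** For every $T\ge2$, $\Lambda>0$ and $\eta\ge0$, there is a gradient method with budget $T$ and the following property. For every $A$ with $\|A\|^2\le\Lambda$, every $A$-smooth $F$ and every $\eta$-inexact oracle,

$$
F(\widehat w)-\min_KF\le C\Big(\beta_T^2\,\omega_T(A)^2+\frac\Lambda T\Big)\frac{\log^{11}T}{T^3}+C\beta_T\,\eta .
$$

The method is given neither $A$ nor its width. Bounding the width of the operator (3.1) yields our main result.

**Theorem 3.3 (Optimization error).** Assume (Bound), (Conv) and (Smooth), and let $T\ge2$. There is a gradient method with budget $T$, depending only on $\mathcal B$, $T$, $M\kappa^2$ and $\eta$, such that for every $\eta$-inexact oracle for $\mathcal L$,

$$
\mathcal L(\widehat w)-\min_K\mathcal L\le CM\beta_T^2\,\frac{\mathcal R_T^2}{T^2}\,\log^{13}T+C\beta_T\,\eta .
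$$

**Theorem 3.4 (Excess risk).** Assume also (Lip), and run the method with $\eta=0$ on the gradients of $\widehat{\mathcal L}$. For $\delta\in(0,1)$, with probability at least $1-\delta$,

$$
\mathcal L(\widehat w)-\min_K\mathcal L\le CM\beta_T^2\,\frac{\mathcal R_T^2}{T^2}\,\log^{13}T+8L\mathcal R_n+2L\kappa\sqrt{\frac{2\log(1/\delta)}n}.
$$

The exponents are optimal in all the geometries of Example 3.1. In the next statement, a method may also receive function values, and its queries and output may lie outside $K$.

**Theorem 3.5 (Lower bounds).** Let $\mathcal X=K^\circ$ and $T\ge2$. Let $\ell$ be the Huber loss with $L=M=1$, and fix a deterministic method with budget $T$.

(i) Let $\mathcal B$ be $\ell_p^d$ or $S_p^d$, with $1\le p\le\infty$ and $d\ge(T+1)(T+4)$. Suppose the method has exact access to $(\mathcal L,\nabla\mathcal L)$. Then, for some distribution,

$$
\mathcal L(\widehat w)-\min_K\mathcal L\ge
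\begin{cases}c\,T^{-2-2/p},&p\ge2,\\ c\,T^{-3}/\min\{q,\log T\},&p<2.\end{cases}
$$

(ii) Let $\mathcal B=\ell_p$ with $1<p<\infty$, and let $n\ge1$. Suppose the method accesses the data only through $(\widehat{\mathcal L},\nabla\widehat{\mathcal L})$. Then, for some distribution, its excess risk is almost surely at least $c\,q^{-1}T^{-2-2/\bar p}$.

The table summarizes these results for $\ell_p$ and $S_p$. It omits logarithms of $T$, $n$ and $d$, and constants depending on $p$, $L$, $M$ and $\kappa$.

| Geometry | Optimal rate, all smooth convex functions | Optimal rate, linear models | Gradients for excess risk $n^{-1/\bar p}$: classical acceleration | Gradients for excess risk $n^{-1/\bar p}$: Theorem 3.4 |
|---|---|---|---|---|
| $1\le p\le2$ | $T^{-2}$ | $T^{-3}$ | $n^{1/4}$ | $n^{1/6}$ |
| $2<p<\infty$ | $T^{-1-2/p}$ | $T^{-2-2/p}$ | $n^{1/(p+2)}$ | $n^{1/(2p+2)}$ |
| $p=\infty$ | $T^{-1}$ | $T^{-2}$ | not applicable | not applicable |

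**Remark 3.6 (Gradient concentration).** Following [SMR21], one can instead apply Proposition 3.2 to $\mathcal L$ with $G=\nabla\widehat{\mathcal L}$. In a Hilbert space their concentration inequality gives $\eta$ of order $\sqrt{\log(4/\delta)/n}$, and $\omega_T(A)^2\le M\,\mathbb E\|X\|^2$. Since $G$ need not be the gradient of any function, every other uniformly accurate gradient estimate is allowed as well.

**Remark 3.7 (Non-differentiable losses).** Suppose $\ell$ satisfies only (Conv) and (Lip). Its Moreau envelope with parameter $1/M$ satisfies (A2)–(A4) and is within $L^2/(2M)$ of $\ell$. Apply Theorem 3.4 to the envelope and optimize over $M$. The first term becomes at most $CL\beta_T\mathcal R_T\log^7(T)/T$. For $p\le2$, about $n^{1/3}$ gradients of the smoothed empirical risk therefore suffice.

### 3.2 Discussion of related work

**Spectral structure in Euclidean spaces.** For quadratics, it is classical that eigenvalue decay speeds up conjugate gradients [AL86]. Liu et al. [LZXYF23] observe that bounded features imply a bounded Hessian trace. For least squares they obtain the complexity exponent $1/3$, corresponding to the rate $T^{-3}$. For non-quadratic convex objectives they assume a Lipschitz Hessian and obtain the exponent $3/7$. These methods isolate a few large eigenvalues. In other norms there may be no such eigenvalues: for features in the cube, the covariance can be the identity. Our method never estimates the covariance.

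**Matrix–vector products.** Karmarkar, O'Carroll and Sidford [KOS26] solve $\ell_1$–$\ell_1$ and $\ell_2$–$\ell_1$ matrix games to accuracy $\epsilon$ with $\widetilde O(\epsilon^{-2/3})$ matrix–vector products. This matches lower bounds of Kornowski and Shamir [KS25], and it is the exponent appearing in Remark 3.7. Their oracle returns the individual predictions and arbitrary weighted sums of the data, and their method builds a model of the data matrix. We observe only the averaged gradient and allow any norm.

**Nondual geometries.** Recent work [BGMM26, MBGM26] obtains near-optimal rates when the domain is an $\ell_p$ ball and regularity is measured in a different $\ell_r$ norm. This includes the rate $T^{-3}$ for Euclidean smoothness on the $\ell_1$ ball. We share with that work the idea of accumulating cuts that the minimizer must all satisfy. There, the second norm is fixed and known. Here it is $\|A\cdot\|$, which depends on the unknown distribution, so the method cannot take a step in it.

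**Inexact gradients and online learning.** Acceleration without error accumulation on bounded domains is due to d'Aspremont [dA08]. Our proof borrows several tools from online learning:

- hints [RS13] and their connection with acceleration [WA18];
- minimax duality [AABR09] and tangent sequences [RST15];
- tree ranks [Lit88] and the encoding of a hypothesis by its mistakes [BPS09].

UMD spaces were used in online learning in [FRS17]. The additional difficulty here is that the set containing the adversary's moves depends on the whole play. We therefore need a one-sided notion of rank.

## 4 From concentration to optimization

The method rests on one property of an $A$-smooth function. Let

$$D(y,x)=F(y)-F(x)-\langle\nabla F(x),y-x\rangle.$$

The standard co-coercivity inequality for $f$ gives

$$
\nabla F(x)-\nabla F(y)=A^*\phi\quad\text{for some }\phi\in\mathcal H\text{ with }\|\phi\|^2\le2D(y,x).\tag{4.1}
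$$

If a line search gains little, the new gradient thus differs from the old one by an element of a small ellipsoid. That ellipsoid is unknown, but its shape is the same throughout the run.

### 4.1 Inexact descent with cutting planes

Fix $N\ge256$, and put $\beta=\beta_N$ and $\theta=\log^2(N)/N$. A *scenario* is a pair $(w,E)$ with $w\in K$ and

$$
E=\{A^*\phi:\|\phi\|\le1\}+\theta K^\circ\qquad\text{for some }A\text{ with }\omega_N(A)\le1.
$$

Every $a\in E$ satisfies $\|a\|_*\le2$.

**Definition 4.1 (Cutting game with hints).** In each round $t=1,\dots,N$:

1. the adversary announces a hint $g_t\in\mathcal B^*$;
2. the learner chooses $z_t\in K$;
3. the adversary announces an affine function $u_t=\langle a_t,\cdot\rangle+b_t$.

The learner pays $h_t(z_t)$, where $h_t=\langle g_t,\cdot\rangle+u_t$. A full or partial play is *admissible* if some scenario $(w,E)$ satisfies $a_t\in E$ and $h_t(w)\le0$ in all its rounds. We call this scenario a *witness*.

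**Proposition 4.2 (Value of the game).** There are a universal constant $C_0$ and a deterministic strategy such that every admissible play satisfies

$$
\sum_{t=1}^Nh_t(z_t)\le V:=C_0\,\beta\log^2N .
$$

We fix this strategy and let it answer $0$ after an inadmissible history. Put $k=5+\lceil3\log_2N\rceil$. Define step sizes $\gamma_i=2^{-i}/N$ for $0\le i\le k$, and $\gamma_{k+1}=0$.

**Definition 4.3 (Descend-or-cut method).** Initialize $y$ as a minimizer of $\langle G(0),\cdot\rangle$ over $K$. Run one *phase* for each $\Delta=\Lambda,\Lambda/2,\Lambda/4,\dots$ with $\Delta\ge\max\{16\eta,\Lambda/N^4\}$. Then return $y$.

A phase sets $\lambda=16V/(N\Delta)$ and starts a new game. It repeats the following steps until it has made $3N$ descents or $N$ cuts.

1. Let $g=G(y)$, and let $z$ be the strategy's answer to the hint $\lambda g$. For $0\le i\le k+1$, compute
$$x_i=y+\gamma_i(z-y),\qquad \sigma_i=\langle G(x_i),z-y\rangle .$$
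2. *Descent.* If $\sigma_i\le-2^{i-1}\Delta$ for some $i\le k$, replace $y$ by this $x_i$ and erase the unfinished round from the game.
3. *Cut.* Otherwise $\sigma_0>-\Delta/2$. If $\sigma_{k+1}>-\Delta/2$, put $\bar g=g$. If not, choose $i\le k$ with $\sigma_i>-\Delta/2\ge\sigma_{i+1}$, and let $\bar g$ be the convex combination of $G(x_i)$ and $G(x_{i+1})$ with $\langle\bar g,z-y\rangle=-\Delta/2$. Complete the round with
$$h(w)=\lambda\big(\langle\bar g,w-y\rangle+5\Delta/8\big).$$

**Lemma 4.4 (Descend or cut).** Let $F$ be $A$-smooth with $\|A\|^2\le\Lambda$, and let $G$ be $\eta$-inexact.

(i) A descent decreases $F(y)$ by at least $3\Delta/(8N)$.

(ii) A cut satisfies $h(z)\ge2V/N$. It also satisfies $h(w)\le0$ for every $w\in K$ with $F(w)\le F(y)-\Delta$.

(iii) In a cut, $\bar g-g=A^*\phi+e$ with $\|\phi\|^2\le2(k+3)\Delta/N$ and $\|e\|_*\le2\eta$.

Cuts therefore have depth of order $\Delta$, while the gradient increments have width about $\omega_N(A)\sqrt{\Delta/N}$. By Proposition 4.2, $N$ cuts are possible only if $N\Delta\lesssim\beta\,\omega_N(A)\sqrt{\Delta/N}$, up to logarithms. This explains the cubic rate.

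### 4.2 Concentration of gradient increments

To prove Proposition 4.2, we first bound how often scenarios can be separated at a given scale. Cover $[-2,2]$ by $4N^2$ closed intervals of length $N^{-2}$, called *cells*. For a set $\mathcal A$ of scenarios, $a\in\mathcal B^*$, a cell $I$ and a scale $s>0$, define

$$
\begin{aligned}
\mathcal A[a,I]&=\{(w,E)\in\mathcal A: a\in E,\ \langle a,w\rangle\in I\},\\
\mathcal A^+[a,I]&=\{(w,E)\in\mathcal A:\langle a,w\rangle>\max I+s\},\\
\mathcal A^-[a,I]&=\{(w,E)\in\mathcal A:\langle a,w\rangle<\min I-s\}.
\end{aligned}
$$

Only the first set requires $a\in E$.

**Definition 4.5 (Rank at scale $s$).** The empty set has rank $-1$, and every nonempty set has rank at least $0$. For $r\ge0$, a set $\mathcal A$ has rank at least $r+1$ if, for some $a$, $I$ and choice of sign, both $\mathcal A[a,I]$ and $\mathcal A^\pm[a,I]$ have rank at least $r$.

The rank is monotone under inclusion.

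**Lemma 4.6 (Bound on the rank).** If $s\ge24\beta\theta$, the set of all scenarios has rank at most $r_s:=36\beta/s$.

The bound is of order $1/s$, whereas the usual margin bound in a Hilbert space is of order $1/s^2$. It leads to the following deviation inequality.

**Lemma 4.7 (One-sided concentration).** Let $u_t=\langle a_t,\cdot\rangle+b_t$, $t\le N$, be random affine functions taking finitely many values. Let $\bar u_t=\mathbb E[u_t\mid u_1,\dots,u_{t-1}]$, and let $v_t$ be a real function of $u_1,\dots,u_{t-1}$. Suppose that every realization has a scenario $(w,E)$ with

$$
a_t\in E\quad\text{and}\quad u_t(w)-\bar u_t(w)\le-v_t\qquad\text{for all }t\le N.
$$

Then $\mathbb E\sum_{t\le N}v_t\le C\beta\log^2N$.

Here both $w$ and $E$ may depend on the entire realization.

The last ingredient connects the width to the sample complexity of the model. It is a variant of the "few vectors" principle [TJ79], and we give a direct proof.

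**Lemma 4.8 (Width and Rademacher complexity).** Under (Bound), the operator (3.1) satisfies $\omega_T(A)\le C\sqrt{MT}\,\mathcal R_T\log T$ for all $T\ge2$.

## 5 Conclusion

The Rademacher complexity of a linear model bounds both its statistical error and its optimization error. For $\ell_p$ and Schatten norms, this determines the deterministic gradient complexity up to logarithms.

Several questions remain open. We have no efficient implementation of the strategy in Proposition 4.2, and the logarithmic factors are not optimized. For general norms, we do not know whether the factor $\beta_T^2$ is necessary, and we have no matching lower bound. It would also be interesting to replace the constraint by early stopping, in the spirit of [SMR21].

## A Appendix: Proofs for Section 3

### Proof of Proposition 3.2 (Acceleration with an unknown operator)

By weak compactness, $F$ has a minimizer $w_*$ over $K$. Call $F(y)-F(w_*)$ the *gap*. By smoothness and convexity at $0$, the initial gap is at most

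$$
\langle\nabla F(0),y-w_*\rangle+\Lambda/2\le2\eta+\Lambda/2 .
$$

By Lemma 4.4(i), the gap never increases. Put

$$
\Delta_*=\max\Big\{\frac{512(k+3)V^2\omega_N(A)^2}{N^3},\ 32C_0\beta\eta,\ 16\eta,\ \frac\Lambda{N^4}\Big\}.
$$

Consider a phase with $\Delta\ge\Delta_*$ that starts with gap at most $2\Delta$. We claim that it ends with gap at most $\Delta$. If it makes $3N$ descents, this follows from Lemma 4.4(i).

Otherwise it makes $N$ cuts. Suppose that the gap stays above $\Delta$. By Lemma 4.4(ii), all cuts satisfy $h_t(w_*)\le0$. By Lemma 4.4(iii), each $a_t=\lambda(\bar g-g)$ lies in

$$
\{(\alpha A)^*\phi:\|\phi\|\le1\}+2\lambda\eta K^\circ,\qquad \alpha=\lambda\sqrt{2(k+3)\Delta/N}.
$$

The first two terms of $\Delta_*$ ensure $\omega_N(\alpha A)\le1$ and $2\lambda\eta\le\theta$. The play is therefore admissible. But Lemma 4.4(ii) gives $\sum_th_t(z_t)\ge2V$, contradicting Proposition 4.2. This proves the claim.

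If $\Lambda\ge\Delta_*$, induction over the phases shows that the final gap is at most $2\Delta_*$. If $\Lambda<\Delta_*$, the initial gap is already at most $\Delta_*$.

There are at most $1+4\log_2N$ phases. Each has at most $4N$ iterations of $k+2$ queries. For $T$ above a universal constant, the budget thus permits some $N\ge256$ with $cT/\log^2T\le N\le T$. Substituting this $N$ into $\Delta_*$ gives the result. For smaller $T$, return the initial point and enlarge $C$. ∎

### Proof of Theorem 3.3 (Optimization error)

Apply Proposition 3.2 to (3.1) with $\Lambda=M\kappa^2$. Lemma 4.8 gives $\omega_T(A)^2\le CMT\mathcal R_T^2\log^2T$. Jensen's inequality gives $\kappa=\mathcal R_1\le T\mathcal R_T$, and hence $\Lambda/T\le MT\mathcal R_T^2$. ∎

### Proof of Theorem 3.4 (Excess risk)

The empirical distribution is supported on $\mathcal X$, so Theorem 3.3 bounds $\widehat{\mathcal L}(\widehat w)-\min_K\widehat{\mathcal L}$. The excess risk exceeds this quantity by at most $2S$, where

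$$
S=\sup_{w\in K}\big|(\mathcal L-\widehat{\mathcal L})(w)-(\mathcal L-\widehat{\mathcal L})(0)\big| .
$$

Symmetrization and contraction [LT91] give $\mathbb ES\le4L\mathcal R_n$. Changing one observation changes $S$ by at most $2L\kappa/n$. McDiarmid's inequality completes the proof. ∎

### Proof of Theorem 3.5 (Lower bounds)

We use the classical resisting oracle [NY83]. For $p<2$ we hide the instance along vectors with small entries, in the spirit of [KS25]. It suffices to treat $\ell_p$, since diagonal features give the same instance in $S_p$.

Write $\ell(y,a)=\rho(y-a)$, where $\rho$ is convex and $\rho(t)=t^2/2$ for $|t|\le1$. Put $N=T+1$. We will construct $u_1,\dots,u_N\in K^\circ$, a point $w_*\in K$ and a number $\mu\in(0,1]$, fixed in advance, with $\langle u_i,w_*\rangle=\mu$ for all $i$. Let $P$ be uniform on the $N$ pairs

$$
(x_1,y_1)=\Big(\frac{u_1}2,\frac\mu2\Big),\qquad (x_i,y_i)=\Big(\frac{u_i-u_{i-1}}2,\,0\Big),\quad 2\le i\le N.
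$$

Then $\mathcal L(w_*)=0$.

The oracle is that of $\sum_i\pi_i\ell(y_i,\langle x_i,\cdot\rangle)$ for a weight vector $\pi$ in a finite set $\Pi$. In (i), $\Pi$ contains only the uniform weights. In (ii), it contains all possible empirical weights.

We simulate the method for every $\pi\in\Pi$, regarding its output as query number $N$. Once the queries $w_t^\pi$ are known, choose $u_t$ such that

$$
\langle u_t,w_j^\pi\rangle=0\qquad\text{for all }j\le t\text{ and }\pi\in\Pi.\tag{A.1}
$$

Answer query $t$ using only the summands $i\le t$. By (A.1), all later summands have zero value and zero gradient at $w_t^\pi$, so these answers are correct.

At the output, the residuals $y_i-\langle x_i,w_N^\pi\rangle$ sum to $\mu/2$. Jensen's inequality gives

$$
\mathcal L(w_N^\pi)\ge\rho\Big(\frac\mu{2N}\Big)=\frac{\mu^2}{8N^2}.\tag{A.2}
$$

It remains to choose the vectors $u_t$.

*Case $p\ge2$.* Take $N$ disjoint blocks of $N|\Pi|+1$ coordinates. There is a vector $u_t$ supported on block $t$ with $\|u_t\|_q=1$ that satisfies (A.1). Choose $u_t^*$ on the same block with $\|u_t^*\|_p=\langle u_t,u_t^*\rangle=1$. Set $\mu=N^{-1/p}$ and $w_*=\mu\sum_tu_t^*$.

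*Case $p<2$.* Work in the first $m=2N(|\Pi|+1)$ coordinates. We construct orthonormal vectors $v_t$. The subspace orthogonal to $v_1,\dots,v_{t-1}$ and to the queries in (A.1) has dimension at least $m/2$. A standard Gaussian vector $\xi$ in this subspace has coordinates of variance at most one. Hence

$$
\mathbb E\|\xi\|_q\le C\sqrt{\min\{q,\log m\}}\ m^{1/q},\qquad \mathbb E\|\xi\|_2\ge c\sqrt m .
$$

The subspace therefore contains a Euclidean unit vector $v_t$ with $\|v_t\|_q\le Qm^{1/q-1/2}$, where $Q=C\sqrt{\min\{q,\log m\}}\ge1$. Set

$$
u_t=\frac{m^{1/2-1/q}}Qv_t,\qquad w_*=\frac{m^{1/2-1/p}}{\sqrt N}\sum_{t=1}^Nv_t,\qquad \mu=\frac1{Q\sqrt N}.
$$

Hölder's inequality gives $\|w_*\|_p\le1$, and $\langle u_t,w_*\rangle=\mu$.

When $|\Pi|=1$, both constructions use at most $(T+1)(T+4)$ coordinates. Substituting $\mu$ into (A.2) proves (i) and (ii). ∎

## B Appendix: Proofs for Section 4

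### Proof of Lemma 4.4 (Descend or cut)

Let $\Phi(\gamma)=F(y+\gamma(z-y))$. This function is convex, and $\Phi'$ is $4\Lambda$-Lipschitz. Our parameter choices give

$$
|\sigma_i-\Phi'(\gamma_i)|\le2\eta\le\frac\Delta8,\qquad 4\Lambda\gamma_k\le\frac\Delta8,\qquad \frac{k+1}N\le\frac18 .\tag{B.1}
$$

In a descent,

$$\Phi(\gamma_i)-\Phi(0)\le\gamma_i\Phi'(\gamma_i)\le\gamma_i\big(-2^{i-1}\Delta+\Delta/8\big)\le-\frac{3\Delta}{8N}.$$

This proves (i).

In a cut, $\sigma_i>-2^{i-1}\Delta$ for all $i\le k$. By (B.1), $\Phi'\ge-2^i\Delta$ on $[\gamma_i,\gamma_{i-1}]$ for $1\le i\le k$, and $\Phi'\ge-2^k\Delta$ on $[0,\gamma_k]$. Integrating gives

$$
\Phi(0)-\Phi(\gamma)\le(k+1)\Delta/N\qquad\text{for }0\le\gamma\le\gamma_0.\tag{B.2}
$$

Write the convex combination as $\bar g=\mathbb E\,G(x_J)$ for a random index $J$, with $J=k+1$ in the case $\sigma_{k+1}>-\Delta/2$. We claim that

$$
\mathbb E[\gamma_J\sigma_J]\le\Delta/N .\tag{B.3}
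$$

This is trivial in the case just mentioned. Otherwise $J=i$ with some probability $\tau$, and $J=i+1$ with probability $1-\tau$. Since $\sigma_{i+1}<0$, it suffices to bound $\tau\gamma_i\sigma_i$.

- If $i<k$, then $\tau\sigma_i=-\Delta/2-(1-\tau)\sigma_{i+1}\le2^i\Delta$.
- If $i=k$, then (B.1) gives $\sigma_k\le\sigma_{k+1}+3\Delta/8<0$.

This proves (B.3).

Since $\langle\bar g,z-y\rangle\ge-\Delta/2$, we have $h(z)\ge\lambda\Delta/8=2V/N$. Let $w\in K$ satisfy $F(w)\le F(y)-\Delta$. Convexity and (B.1)–(B.3) give

$$
\begin{aligned}
\langle\bar g,w-y\rangle&=\mathbb E\langle G(x_J),w-x_J\rangle+\mathbb E[\gamma_J\sigma_J]\\
&\le F(w)-\mathbb EF(x_J)+2\eta+\frac\Delta N\ \le\ -\frac{5\Delta}8 .
\end{aligned}
$$

This proves (ii). Finally,

$$
\mathbb E\,D(y,x_J)=\mathbb E\big[\Phi(0)-\Phi(\gamma_J)+\gamma_J\Phi'(\gamma_J)\big]\le(k+3)\Delta/N .
$$

Averaging (4.1) over $J$ and adding the oracle errors gives (iii). ∎

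### Proof of Lemma 4.6 (Bound on the rank)

We have $r_s\le3N/(2\log^2N)<N$. It therefore suffices to show that if the rank is at least $r$, with $1\le r\le N$, then $r\le r_s$.

Unfold Definition 4.5 into a complete binary tree of depth $r$. Each internal node carries a pair $(a,I)$, and each leaf carries a scenario. All scenarios below the left child have $a\in E$ and $\langle a,w\rangle\in I$. For those below the right child, $\langle a,w\rangle$ lies on one fixed side of $I$, at distance more than $s$.

Follow a uniformly random path. Let $(w,E)$ be its leaf, and let $a_j$ be the functional at its $j$-th node. Let $m_j$ be the conditional mean of $w$ given the first $j$ turns, and put $d_j=m_j-m_{j-1}$. Up to sign, $d_j$ is half the difference between the means of the two subtrees. If $S\subseteq\{1,\dots,r\}$ is the set of left turns, then

$$
|\langle a_j,d_j\rangle|\ge s/2,\qquad |\langle a_j,d_l\rangle|\le N^{-2}\quad\text{for }j\in S,\ l>j.\tag{B.4}
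$$

Fix the path, and let $A:\mathcal B\to\mathcal H$ be an operator defining $E$. For $j\in S$, write $a_j=A^*\phi_j+e_j$ with $\|\phi_j\|\le1$ and $\|e_j\|_*\le\theta$. Put

$$
W=\Big(\mathbb E_\varepsilon\Big\|\sum_{l\le r}\varepsilon_ld_l\Big\|^2\Big)^{1/2},\qquad\text{so that}\qquad\sum_{l\le r}\langle e_j,d_l\rangle^2\le\theta^2W^2 .
$$

We turn (B.4) into an exactly triangular system. For $l\in S$, define $\nu_l\in\mathbb R^S$ by

$$\nu_l(j)=\langle e_j,d_l\rangle-\langle a_j,d_l\rangle\mathbf 1\{j<l\}.$$

By Cauchy–Schwarz and (B.4),

$$
\sum_{l\in S}\|\nu_l\|_2\le r\theta W+r^{3/2}N^{-2}\le r\theta W+1 .
$$

In $\mathcal H\oplus\mathbb R^S$, let $\phi_j'=(\phi_j,\mathbf 1_{\{j\}})$ and $d_l'=(Ad_l,\nu_l)$. Then

$$\langle\phi_j',d_l'\rangle=\langle a_j,d_l\rangle\mathbf 1\{j\ge l\},\qquad \|\phi_j'\|\le\sqrt2 .$$

The $\phi'_j$ are linearly independent. Apply Gram–Schmidt to them in increasing order, obtaining orthonormal vectors $\psi_j'$. Since $d_l'$ is orthogonal to the earlier vectors,

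$$\langle\phi_l',d_l'\rangle=\langle\phi_l',\psi_l'\rangle\langle\psi_l',d_l'\rangle .$$

After changing signs, we thus have $\langle\psi_l',d_l'\rangle\ge s/3$.

Let $\psi_l$ be the $\mathcal H$-component of $\psi_l'$. The map $\xi\mapsto\sum_{l\in S}\xi_l\psi_l$ is a contraction, so $\mathbb E_\varepsilon\|\sum_{l\in S}\varepsilon_lA^*\psi_l\|_*\le\omega_N(A)\le1$. By the Khinchin–Kahane inequality [LO94], the $L^2$ norm of a Rademacher sum in any normed space is at most $\sqrt2$ times its $L^1$ norm. Consequently,

$$
\frac{|S|s}3\le\mathbb E_\varepsilon\Big\langle\sum_{l\in S}\varepsilon_lA^*\psi_l,\ \sum_{l\le r}\varepsilon_ld_l\Big\rangle+\sum_{l\in S}\|\nu_l\|_2\le(\sqrt2+r\theta)W+1 .
$$

Now average over the path. We have $\mathbb E|S|=r/2$, and Khinchin–Kahane gives $\mathbb EW\le\sqrt2\beta$. Hence

$$
\frac{rs}6\le3\beta+2r\theta\beta\le3\beta+\frac{rs}{12},
$$

and so $r\le36\beta/s$. ∎

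### Proof of Lemma 4.7 (One-sided concentration)

For each realization, fix a scenario $(w,E)$ as in the statement. Let $P_t$ be the conditional law of $u_t$ given the past. We also write $P_t$ for integration over $u=\langle a,\cdot\rangle+b$, with all other quantities, including $w$, held fixed. Define

$$
Z_t(u)=v_t+u(w)-\bar u_t(w).
$$

Then

$$
Z_t(u_t)\le0,\qquad P_tZ_t=v_t,\qquad Z_t\le8\ \text{ on the support of }P_t.\tag{B.5}
$$

For the last inequality, extend the past by $u$ to a full realization, with scenario $(w',E')$. Then $v_t+u(w')-\bar u_t(w')\le0$. Replacing $w'$ by $w$ changes this expression by at most $4\|w-w'\|\le8$.

If $24\beta\theta>1$, then $\sum_tv_t\le8N\le192\beta\log^2N$, and we are done. Otherwise, let $\mathbb S$ be the set of scales $s=2^{-i}$ in $[24\beta\theta,1]$. There are at most $\log_2N$ of them, and the smallest one satisfies $s_0\le48\beta\theta$.

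*Step 1: a union bound.* Given the whole realization, draw independent ghost variables $u_t'\sim P_t$, with linear parts $a_t'$. Let $\mathcal G_t=\sigma(u_i,u_i':i\le t)$. The law of $u_t$ given $\mathcal G_{t-1}$ is still $P_t$.

Let $\mathcal C$ be a finite set. For each $\mathsf c\in\mathcal C$, let $B_t^{\mathsf c}$ be a $\mathcal G_{t-1}$-measurable set of affine functions. Since $1-(1-e^{-1})x\le e^{-x/2}$ for $x\in[0,1]$, the process

$$\exp\sum_{i\le t}\Big(\tfrac12P_i(B_i^{\mathsf c})-\mathbf 1\{u_i\in B_i^{\mathsf c}\}\Big)$$

is a supermartingale. Summing over $\mathsf c$ and applying Jensen's inequality gives

$$
\mathbb E\max_{\mathsf c\in\mathcal C}\sum_t\big(P_t(B_t^{\mathsf c})-2\cdot\mathbf 1\{u_t\in B_t^{\mathsf c}\}\big)\le2\log|\mathcal C| .\tag{B.6}
$$

*Step 2: prediction at one scale.* Fix $s\in\mathbb S$. We construct decreasing sets $\mathcal A_t$ containing $(w,E)$, starting from the set $\mathcal A_0$ of all scenarios.

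Given $a$, take the first cell $I$ for which $\mathcal A_{t-1}[a,I]$ has the same rank as $\mathcal A_{t-1}$, and put $J_t^s(a)=I+[-s,s]$. If there is no such cell, put $J_t^s(a)=\emptyset$. Say that $a$ *fails* at $(t,s)$ if $\langle a,w\rangle\notin J_t^s(a)$. Update by the first applicable rule:

1. If $J_t^s(a_t)=\emptyset$, set $\mathcal A_t=\mathcal A_{t-1}[a_t,I']$, where $I'$ is a cell containing $\langle a_t,w\rangle$.
2. If some $a\in\{a_t,a_t'\}$ fails and has $J_t^s(a)=I+[-s,s]$, take the first such $a$. Set $\mathcal A_t=\mathcal A_{t-1}^\pm[a,I]$, with the sign that retains $(w,E)$.
3. Otherwise, set $\mathcal A_t=\mathcal A_{t-1}$.

Rule 1 retains $(w,E)$ because $a_t\in E$, and it lowers the rank by the definition of $J_t^s$. Rule 2 lowers the rank by Definition 4.5. By Lemma 4.6, these two rules apply in at most $r_s$ rounds in total.

For each such round, record its time and either the cell $I'$, or the choice between $a_t$ and $a_t'$ together with the sign. Call this record the *code at scale $s$*. The number of possible codes is at most

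$$
\big(1+N(4N^2+4)\big)^{r_s}\le N^{4r_s}.
$$

For a fixed code, the updates can be replayed without knowing $(w,E)$, skipping any instruction that is undefined. The replayed functions $J_t^s(\cdot)$ are $\mathcal G_{t-1}$-measurable, and the true code reproduces the true functions. Thus (B.6) applies to sets defined from these functions.

The actual $a_t$ fails in at most $r_s$ rounds. By (B.6),

$$
\mathbb E\sum_tP_t\big(J_t^s(a)=\emptyset\big)\le2r_s+8r_s\log N .
$$

The ghost $a_t'$ fails with a nonempty interval in at most $r_s$ rounds. Given the whole realization and the earlier ghosts, $w$ and $J_t^s$ are fixed and $u_t'$ has law $P_t$. Hence

$$
\mathbb E\sum_tP_t\big(J_t^s(a)\ne\emptyset,\ a\text{ fails at }(t,s)\big)\le r_s .
$$

Let $\chi_t(a)$ be the largest scale at which $a$ fails at time $t$, or $0$ if there is none. Multiply the three bounds above by $s$ and sum over the scales. Since $sr_s=36\beta$, we obtain

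$$
\mathbb E\sum_t\big(\chi_t(a_t)+P_t\chi_t\big)\le C\beta\log^2N .\tag{B.7}
$$

*Step 3: combining the scales.* Put $J_t^2(a)=[-2,2]$. For $s\in\mathbb S$, let $s'\ge s$ be the smallest element of $\mathbb S\cup\{2\}$ for which $\bigcap_{s''\ge s'}J_t^{s''}(a)$ is nonempty. Let $p_t^s(a)$ be the midpoint of this intersection.

At all scales from $s_*=\max\{s,2\chi_t(a)\}$ upward, the intervals contain $\langle a,w\rangle$. Hence $s'\le s_*$, and both $p_t^s(a)$ and $\langle a,w\rangle$ lie in $J_t^{s_*}(a)$. This interval has length at most $3s_*$, so

$$|p_t^s(a)-\langle a,w\rangle|\le3s+6\chi_t(a).$$

Define

$$
Z_t^s(u)=v_t+b+p_t^s(a)-P_t\big[b+p_t^s(a)\big],\qquad \zeta_t(u)=6\chi_t(a)+6P_t\chi_t .
$$

Then

$$
|Z_t(u)-Z_t^s(u)|\le6s+\zeta_t(u).\tag{B.8}
$$

The set $B_t^s=\{u:Z_t^s(u)>7s\}$ is determined by $\mathcal G_{t-1}$ and the codes at scales at least $s$. Since $\sum_{s'\ge s}r_{s'}\le2r_s$, inequality (B.6) gives

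$$
\mathbb E\sum_tP_t(B_t^s)\le2\,\mathbb E\sum_t\mathbf 1\{u_t\in B_t^s\}+16r_s\log N .\tag{B.9}
$$

*Step 4: conclusion.* By (B.5) and (B.8), $u_t\in B_t^s$ implies $s<\zeta_t(u_t)$. Therefore

$$
\sum_{s\in\mathbb S}s\,\mathbf 1\{u_t\in B_t^s\}\le2\zeta_t(u_t).\tag{B.10}
$$

Now let $u$ be in the support of $P_t$, and put $x=Z_t(u)-\zeta_t(u)\le8$. If $x>13s_0$, the largest scale $s$ with $13s<x$ satisfies $x\le26s$, and (B.8) gives $u\in B_t^s$. In every case,

$$
Z_t(u)\le\zeta_t(u)+13s_0+26\sum_{s\in\mathbb S}s\,\mathbf 1\{u\in B_t^s\}.
$$

Integrate against $P_t$ and sum over $t$. By (B.5), (B.9) and (B.10),

$$
\mathbb E\sum_tv_t\le\mathbb E\sum_t\big(P_t\zeta_t+104\,\zeta_t(u_t)\big)+13Ns_0+416\log N\sum_{s\in\mathbb S}sr_s .
$$

Each term is at most $C\beta\log^2N$, the first by (B.7). ∎

### Proof of Proposition 4.2 (Value of the game)

Admissibility does not involve the learner's moves. For an admissible history $H$ of $t$ adversary moves $(g,u)$, define $\mathcal V_t(H)$ by $\mathcal V_N=0$ and

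$$
\mathcal V_{t-1}(H)=\sup_g\ \min_{z\in K}\ \sup_u\ \big[\langle g,z\rangle+u(z)+\mathcal V_t(H,g,u)\big].
$$

The inner supremum is over those $u$ for which the extended history is admissible. This set is nonempty, because it contains every sufficiently negative constant.

The values are finite. Indeed, $g=0$ and $u=0$ are always allowed, and a learner who minimizes $\langle g,\cdot\rangle$ pays at most $4$ per round. The minimum is attained, since $K$ is weakly compact and the inner supremum is weakly lower semicontinuous in $z$. A learner who always plays a minimizer pays at most $\mathcal V_0$ in total.

The bracket is affine and weakly continuous in $z$. By the minimax theorem for a compact convex set,

$$
\min_{z\in K}\sup_u\,[\cdots]=\sup_{\pi}\ \min_{z\in K}\ \mathbb E_{u\sim\pi}[\cdots],
$$

where $\pi$ ranges over finitely supported distributions of admissible moves.

Fix $\iota>0$. At each history, choose $g_t$ and $\pi$ within $\iota$ of the supremum, and draw $u_t\sim\pi$. This defines a random admissible play with finitely many realizations. The hint $g_t$ is a function of the past, and

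$$
\mathcal V_0\le N\iota+\mathbb E\sum_tv_t,\qquad v_t:=\min_{z\in K}\big(\langle g_t,z\rangle+\bar u_t(z)\big).
$$

If $(w,E)$ is a witness for a realization, then

$$
v_t+u_t(w)-\bar u_t(w)\le\langle g_t,w\rangle+u_t(w)=h_t(w)\le0 .
$$

Lemma 4.7 therefore applies. Letting $\iota\to0$ gives $\mathcal V_0\le C_0\beta\log^2N$. ∎

### Proof of Lemma 4.8 (Width and Rademacher complexity)

A contraction $U:\mathbb R^T\to L^2(P)$ has the form $U\xi=\langle\psi,\xi\rangle$, where $\psi=\psi(X,Y)\in\mathbb R^T$ satisfies $\mathbb E\,\psi\psi^\top\preceq I$. Then $A^*U\xi=\sqrt M\,\mathbb E[\langle\psi,\xi\rangle X]$.

Let $\varrho$ be the probability density with respect to $P$ that is proportional to $1+\|\psi\|_2^2/T$. The normalizing constant is at most $2$. Draw $T$ independent points from $\varrho P$, with corresponding values $(X_i,\psi_i,\varrho_i)$. Let $B$ be the $T\times T$ matrix with rows $\psi_i^\top/(T\varrho_i)$.

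For each $\xi$, the sum $\sum_i(B\xi)_iX_i$ is an unbiased estimate of $\mathbb E[\langle\psi,\xi\rangle X]$. By Jensen's inequality,

$$
\mathbb E\|A^*U\varepsilon\|_*\le\sqrt M\ \mathbb E\Big\|\sum_i(B\varepsilon)_iX_i\Big\|_* .
$$

Fix the sample, and let $\xi$ be a standard Gaussian vector. We apply, in order, the comparison of signs with Gaussians, the monotonicity of Gaussian averages in the covariance, and the contraction principle [LT91]:

$$
\begin{aligned}
\mathbb E_\varepsilon\Big\|\sum_i(B\varepsilon)_iX_i\Big\|_*
&\le C\,\mathbb E_\xi\Big\|\sum_i(B\xi)_iX_i\Big\|_*\\
&\le C\|B\|\,\mathbb E_\xi\Big\|\sum_i\xi_iX_i\Big\|_*
\ \le\ C\|B\|\sqrt{\log T}\ T\mathcal R_T .
\end{aligned}
$$

Finally, $T^2B^\top B=\sum_i\psi_i\psi_i^\top/\varrho_i^2$. The summands are independent and positive semidefinite. Each has norm at most $T$ and mean at most $2I$. For independent positive semidefinite $T\times T$ matrices $S_i$ of norm at most $b$, the matrix Chernoff inequality [Tro15, Theorem 5.1.1] states that

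$$\mathbb E\Big\|\sum_iS_i\Big\|\le(e-1)\Big\|\sum_i\mathbb ES_i\Big\|+b\log T .$$

Hence $\mathbb E\|B\|^2\le C\log(T)/T$. Combining these bounds and taking the supremum over $U$ proves the lemma. ∎
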